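\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}
  {\begin{proof}\renewcommand\qedsymbol{$\vartriangleleft$}}{\end{proof}}

\title{How Unstable Can Friends Be?\\ Approximate Jump Stability in Topological Distance Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a topological distance game, agents occupy nodes of a graph and value one another at a rate $f(k)$ that decreases with their distance~$k$.
A jump stable assignment can fail to exist even if the graph is connected and all utilities are non-negative.
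Under these two assumptions, we ask whether there is at least a constant $\alpha$ such that the agents can always be placed so that no jump multiplies anyone's utility by more than~$\alpha$.
We show that such a constant exists if and only if $f$ is bounded away from zero.
Our counterexamples have binary utilities, and their graphs are regular with degree and girth depending on~$\alpha$.
For $f(k)=1/k$, we determine the best guaranteed factor up to a polynomial in two settings.
With $n$ agents, at most $d$ friends per agent, and at least $n^2$ nodes, it lies between $\Omega(d^{1/3})$ and $6d$.
On regular graphs of degree at least three and girth greater than~$n$, it is $(\log n)^{\Theta(1)}$.
\end{abstract}

\section{Introduction}

You have been asked to hand out the desks in a new building, and the task looks easy, because nobody dislikes anybody.
Each colleague simply names the people whom she would like to have nearby.
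These wishes need not be mutual, however, so one person may move to a free desk to be closer to a second, who moves on to be closer to a third.
You may have to give up on a plan from which nobody wants to move.
Still, moving is a nuisance, and people stay put unless the gain is large.
Can you always find a plan in which nobody considers a free desk ten times as good as her own?
What about a thousand times?

The \emph{topological distance games (TDGs)} of \citet{BS24} model this situation.
Agents are placed on distinct nodes of a graph, and an agent's utility for another agent at distance $k$ is scaled by a decreasing factor $f(k)$, the leading example being $f(k)=1/k$.
An assignment is \emph{jump stable} if nobody gains by moving to an empty node.
Bullinger and Suksompong showed that stability can be unattainable even when the graph is connected and utilities are non-negative.
We call such instances \emph{friendly}.

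Their friendly counterexamples are only mildly unstable.
In each of them, the agents form a single cycle in which everyone likes the next agent.
By a theorem of \citet{Sek60}, such agents can be placed on any connected graph so that everyone is within distance $3$ of her friend.
For $f(k)=1/k$, no jump then gains more than a factor of~$3$.
There is a second reason to expect a constant factor in general.
If any number of agents can share a location, and only agents at the same location matter to each other, then a factor of about $1.618$ is attainable for all non-negative utilities, even when agents also have preferences over locations \citep{AS14}.
We ask for which functions $f$ a constant factor is attainable in all friendly TDGs.

\subsection{Our Results}

Call an assignment \emph{$\alpha$-jump stable} if no jump multiplies the utility of the jumping agent by more than~$\alpha$.
In Section~\ref{sec:upper}, we give upper bounds for friendly instances.
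If $f$ is bounded away from zero, then every assignment is stable up to a constant factor.
For any $f$, if each of the $n$ agents has at most $d$ friends and the graph has at least $n^2$ nodes, then the factor $d\cdot f(1)/f(6)$ can be attained in polynomial time.

Our main result is that \emph{no} constant factor can be guaranteed when $f$ tends to zero, however slowly or quickly it does so (Theorem~\ref{thm:main}).
For every $\alpha$, we construct agents with binary utilities who have no $\alpha$-jump stable assignment on any connected regular graph of a suitable degree and sufficiently large girth.
Section~\ref{sec:networks} develops the combinatorial part of the construction, and Section~\ref{sec:lower} turns it into a TDG.

For $f(k)=1/k$, the construction also shows that our upper bounds are tight up to a polynomial (Theorem~\ref{thm:rates}).
Among friendly instances with at least $n^2$ nodes and at most $d$ friends per agent, the best guaranteed factor is between $\Omega(d^{1/3})$ and $6d$.
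Among friendly instances on regular graphs of degree at least three and girth greater than $n$, it is $(\log n)^{\Theta(1)}$.

\subsection{Related Work}

\citet{BS24} proved that exactly stable assignments exist for symmetric utilities and for non-negative utilities with acyclic friendships.
Their remaining existence theorems concern cycles, paths, and extended stars, with one or two friends per agent.
\citet{DEKS24} studied the complexity of individual rationality in TDGs.
Jump stability has since been examined in distance preservation games \citep{ACLNW25,DEGKS26} and in network allocation games \citep{DESV26}, whose utilities have a different form.
We are not aware of earlier bounds on approximate jump stability in TDGs.

The closest approximation result is that of \citet{AS14} mentioned above.
Their algorithm starts with all agents at one location and lets each agent leave at most once.
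This starting point is unavailable in a TDG, and our main theorem shows that their conclusion fails as well.
Our algorithm combines their way of accounting for agents who move later with Gale's top trading cycles \citep{SS74} and the greedy placement of \citet{BS24}.

Several ideas in our lower bound have precedents.
\citet{Tho85} constructed digraphs of arbitrarily large minimum out-degree without even cycles, so that every $2$-coloring gives some vertex the color of all its out-neighbors.
We need an obstruction of the same kind, but one that agents can enforce through their locations and that survives a small fraction of failures.
\citet{AzSh13} showed that approximate pure equilibria may fail to exist even when each player has little influence on any other.
Our gates carry possibly undefined truth values on sets of agents, as in the reductions of \citet{DFHM23}.
Finally, our use of a large set of agents to reveal the state of a small set is inspired by hat guessing on complete bipartite graphs \citep{BHKL08}.

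\section{Preliminaries}

Write $[k]=\{1,\dots,k\}$.
A TDG has a set $N$ of $n\ge2$ agents, a utility function $u_i\colon N\to\mathbb R$ with $u_i(i)=0$ for each $i\in N$, a finite simple \emph{topology graph} $G=(V,E)$ with $|V|>n$, and a strictly decreasing \emph{distance factor function} $f\colon\mathbb Z_{\ge1}\to\mathbb R_{>0}$.
Rescaling $f$ changes nothing, so we assume throughout that $f(1)=1$.
The \emph{reciprocal} function is $f(k)=1/k$.
Agent $j$ is a \emph{friend} of $i$ if $u_i(j)>0$, and utilities are \emph{binary} if they all lie in $\{0,1\}$.

An \emph{assignment} is an injective map $\lambda\colon N\to V$, and nodes outside its image are \emph{empty}.
With $d_G$ denoting distance in $G$, agent $i$ receives
\[
u_i(\lambda)=\sum_{j\ne i} f\bigl(d_G(\lambda(i),\lambda(j))\bigr)\,u_i(j),
\]
where $f(\infty)=0$.
If $i$ jumps to an empty node $v$, the resulting assignment is $\lambda^{i\to v}$.

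\begin{definition}
Let utilities be non-negative and let $\alpha\ge1$.
An assignment $\lambda$ is \emph{$\alpha$-jump stable} if $u_i(\lambda^{i\to v})\le\alpha\, u_i(\lambda)$ for every agent $i$ and every empty node~$v$.
\end{definition}

Recall that an instance is \emph{friendly} if utilities are non-negative and $G$ is connected.
Without connectivity, our question would be trivial.
Indeed, if three agents who like each other cyclically are placed on two disjoint edges, then one of them can always raise her utility from $0$ to a positive value.

The \emph{girth} of a graph is the length of its shortest cycle, or $\infty$ if there is none.
We use two standard facts about large girth.

\begin{lemma}\label{lem:moore}
Let $\kappa\ge1$ be an integer.
A graph with minimum degree at least $3$ and girth greater than $2\kappa$ has more than $2^\kappa$ vertices.
Hence, a graph with girth greater than $2\kappa$ and $t\le2^\kappa$ vertices has at most $2t$ edges.
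\end{lemma}

\begin{proof}
In the first graph, at least $3\cdot2^{\kappa-1}$ paths of length $\kappa$ start at any given vertex, and their endpoints are distinct.
In the second graph, we can therefore delete vertices of degree at most $2$ one at a time until nothing is left.
\end{proof}

A \emph{lift} of a graph $H$ is a graph $\Gamma$ together with a map from its vertices onto those of $H$ that sends the neighbors of each vertex bijectively to the neighbors of its image.
The following argument is essentially due to \citet{Mar82}.

\begin{lemma}\label{lem:lift}
For every integer $g\ge1$, every graph $H$ with $t\ge1$ edges has a lift with girth greater than $g$ and at most $|V(H)|\cdot(2t)^{O(g)}$ vertices.
\end{lemma}

\begin{proof}
The matrix $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose freely generate a free group \citep{San47}.
Hence, so do the conjugates
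\[
A_j=A^jA^{\top}A^{-j}=\begin{pmatrix}1+4j&-8j^2\\2&1-4j\end{pmatrix},\qquad j\in[t].
\]
A nonempty reduced word of length at most $g$ in the $A_j^{\pm1}$ is thus not the identity.
Its entries have absolute value at most $(16t^2)^g$, so it is not the identity modulo $q=(16t^2)^g+2$ either.
Orient the edges of $H$ and take the vertex set $V(H)\times \mathrm{SL}_2(\mathbb Z/q\mathbb Z)$.
If the $j$th edge is $(v,w)$, join $(v,B)$ to $(w,BA_j)$ for every $B$.
This is a lift, and a cycle of length at most $g$ in it would give a nonempty reduced word equal to the identity modulo~$q$.
\end{proof}

By taking a component of a lift of the complete graph on $\Delta+1$ vertices, we see that connected $\Delta$-regular graphs of arbitrarily large girth exist.

\section{Warm-Up: Upper Bounds}\label{sec:upper}

We start with the guarantees that follow from keeping all agents close together.

\begin{proposition}\label{prop:easy}
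Consider a friendly instance.
\begin{enumerate}
\item If $c=\inf_k f(k)>0$, then every assignment is $(1/c)$-jump stable.
\item If $G$ has minimum degree at least $3$ and girth greater than $n$, then some assignment is $1/f(2\lceil\log_2n\rceil)$-jump stable.
\end{enumerate}
\end{proposition}

\begin{proof}
No jump gives agent $i$ more than $\sum_j u_i(j)$.
If all agents are within distance $k$ of each other, she already receives at least $f(k)\sum_j u_i(j)$.
This proves the first statement.
For the second, it suffices to show that a ball of radius $\lceil\log_2 n\rceil$ has at least $n$ nodes.
If it had fewer, it would induce a tree in which every node above the last level has at least two children, and such a tree has at least $n$ nodes.
\end{proof}

If agents have few friends and there is enough room, we can obtain a guarantee that depends neither on the number of agents nor on the shape of the graph.

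\begin{theorem}\label{thm:upper}
For any distance factor function, if a friendly instance has at least $n^2$ nodes and each agent has at most $d\ge1$ friends, then a $(d/f(6))$-jump stable assignment exists and can be computed in polynomial time.
\end{theorem}

\begin{proof}
The nodes of a connected graph can be listed so that consecutive nodes are at distance at most $3$ \citep{Sek60}.
Such a list is obtained from a depth-first traversal of a spanning tree by recording nodes of even depth on entry and nodes of odd depth on exit.

We place agents in rounds and never move them again.
At the start of a round, consider each unplaced agent $i$.
Let $p_i$ be the largest utility that she can obtain from the placed agents at an empty node, and let $q_i$ be the largest value $u_i(j)$ over unplaced agents~$j$.
\begin{itemize}
\item If $p_i\ge f(6)q_i$ for some $i$, place one such agent at a node attaining $p_i$.
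\item Otherwise, every $q_i$ is positive.
Let each unplaced agent $i$ point to an unplaced friend attaining $q_i$, and choose a directed cycle, say of length $\ell$.
The list contains $n$ disjoint intervals of $n$ nodes, one of which is still entirely empty.
Number its first $\ell$ nodes $1,\dots,\ell$.
Following the cycle, fill the odd positions in increasing order and then the even positions in decreasing order.
Every agent of the cycle is now within distance $6$ of the friend to whom she points.
\end{itemize}

Fix an agent $i$, and take $p_i$ and $q_i$ from the round in which she is placed.
In both cases, her final utility is at least $\mu=\max\{p_i,f(6)q_i\}$.
Suppose that $e$ of her friends were unplaced at the start of that round.
Any node that is empty at the end was empty then, so a jump gives her at most $p_i+eq_i$.
Both $p_i$ and $q_i$ are at most $\mu/f(6)$, and $p_i=0$ if $e=d$.
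Hence, the jump gives her at most $d\mu/f(6)$.
\end{proof}

\section{Watch Networks}\label{sec:networks}

Our lower bound is built from agents of the following kind.
Each agent has one close friend, her \emph{anchor}, and $D$ lesser friends, whom she \emph{watches}.
The watched agents share an anchor of their own.
If many of them stay near it, they form a gathering that draws her away from her anchor.
If they are scattered, she has to stay near her anchor.
In this section, we study these two rules without reference to a topology graph.
The value $1$ will later mean that an agent is near her anchor.

\begin{definition}\label{def:network}
Fix an even integer $D\ge2$.
A \emph{watch network} is a finite set of agents, partitioned into \emph{groups}, with a \emph{watch set} $T_i$ for each agent $i$.
Either $T_i$ is empty, or it consists of $D$ members of a single group other than that of $i$, in which case $i$ \emph{watches} that group.
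No two members of a group may watch the same group.

A \emph{state} gives each agent $i$ a value $x_i\in\{0,1\}$.
Agent $i$ \emph{complies} if both of the following hold.
\begin{itemize}
\item[(R1)] If no member of $T_i$ has value $1$, then $x_i=1$.
\item[(R0)] If at least $D/2$ members of $T_i$ have value $1$, then $x_i=0$.
\end{itemize}
The network is \emph{acyclic} if its groups can be ordered so that agents watch only earlier groups.
\end{definition}

The rules leave an agent free when a few members of her watch set have value $1$.
For large $D$, she therefore cannot be made to react to one particular agent.
Nevertheless, a suitable network can be made to report the values of \emph{most} agents in a given set.

\begin{lemma}\label{lem:decoder}
Let $b=100D^2$.
There is an acyclic watch network with $2^{O(D^{10})}$ agents, called the \emph{decoder}, with the following properties.
It has $b$ \emph{input groups}, each consisting of $b$ agents with empty watch sets.
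For every input agent $i$, it has a non-input group $O_i$ of $D$ agents.
In every state in which all non-input agents comply, all but at most $24Db$ input agents $i$ are \emph{detected}, meaning that every member of $O_i$ has value $1-x_i$.
\end{lemma}

The proof has two stages.
First, we test the input against every possible pattern of values and store each answer in a large array of agents.
The correct pattern is accepted and distant patterns are rejected, but the arrays of nearby patterns may hold anything.
Second, we measure what the arrays actually hold and let the patterns vote on each input agent.
All patterns with a vote are close to the truth, so they can outvote it on only a few agents.

\begin{proof}[Proof of Lemma~\ref{lem:decoder}]
We add groups one at a time and let them watch only existing groups, so the network is acyclic.
The construction does not depend on the state.
All statements about values refer to an arbitrary state in which the non-input agents comply.

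Let $S_1,\dots,S_D$ be $D$-element subsets of $D$ different groups.
A \emph{listener} of these sets is a new group of $D$ agents whose $k$th member has watch set $S_k$.
If all agents in these sets have value $t$, then all members of the listener have value $1-t$.

A \emph{signal} is a list of $D$ groups of $D$ agents each, and different signals will share no group.
A signal has value $t$ if all of its agents have value $t$; otherwise it has no value.

\begin{claim}\label{cl:gates}
With $O(D^2)$ new agents each, we can create signals of constant value $0$ or $1$ and, given signals $\sigma$ and $\tau$, signals $\neg\sigma$, $\sigma\wedge\tau$, and $\sigma\vee\tau$ such that
\begin{itemize}
\item $\neg\sigma$ has value $1-t$ if $\sigma$ has value $t$;
\item $\sigma\wedge\tau$ has value $1$ if both arguments do, and value $0$ if at least one argument does;
\item $\sigma\vee\tau$ has value $0$ if both arguments do, and value $1$ if at least one argument does.
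\end{itemize}
\end{claim}

\begin{claimproof}
Let $\neg\sigma$ consist of $D$ listeners of the groups of $\sigma$.
A signal whose agents have empty watch sets has value $1$ by (R1), and its negation has value $0$.

Let $\pi$ consist of $D$ listeners of the first $D/2$ groups of $\sigma$ and the last $D/2$ groups of $\tau$, and set $\sigma\wedge\tau=\neg\pi$.
If both arguments have value $1$, then $\pi$ has value $0$ and $\neg\pi$ has value $1$.
If one argument has value $0$, then at least half of each group of $\pi$ has value $1$, so $\neg\pi$ has value $0$ by (R0).
Finally, set $\sigma\vee\tau=\neg(\neg\sigma\wedge\neg\tau)$.
\end{claimproof}

A \emph{$c$-array} consists of $c$ groups of $c$ agents each.
A \emph{pattern} assigns a value to each agent of the array, and the \emph{distance} between two patterns is the number of agents on which they differ.

\begin{claim}\label{cl:read}
For every $c$-array with $c\ge D$ and every set $\mathcal A$ of patterns, we can create a signal $\langle\mathcal A\rangle$ with $2^{O(c^2)}$ new agents.
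It has value $1$ if the actual pattern of the array lies in $\mathcal A$, and value $0$ if the actual pattern is at distance at least $4Dc$ from every pattern in $\mathcal A$.
\end{claim}

\begin{claimproof}
A \emph{block} consists of $D$ agents from each of $D$ groups of the array.
Any set of at least $2Dc$ agents of the array contains a block.
Otherwise, fewer than $D$ groups would contain $D$ or more of its members, and its size would be at most $(D-1)c+c(D-1)$.

For a block $Q$, let $\sigma_Q$ consist of $D$ listeners of the $D$ parts of $Q$.
For a pattern $p$, let $\tau_p$ be the conjunction of the signals $\sigma_Q$ for all blocks on which $p$ is constantly $0$ and the signals $\neg\sigma_Q$ for all blocks on which $p$ is constantly $1$.
If the actual pattern is $p$, then $\tau_p$ has value $1$.
If it differs from $p$ on at least $4Dc$ agents, then $p$ is constant on at least $2Dc$ of these agents.
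They contain a block, whose conjunct has value $0$, so $\tau_p$ has value $0$.
Set $\langle\mathcal A\rangle=\bigvee_{p\in\mathcal A}\tau_p$.
There are at most $2^{c^2}$ blocks and $2^{c^2}$ patterns, which gives the size bound.
\end{claimproof}

\emph{Storing the tests.}
The input groups form a $b$-array with $m=b^2$ agents.
Let $z$ be its actual pattern, so $z_i=x_i$, and call a pattern \emph{near} if its distance from $z$ is less than $4Db$.
Let $c=4D(m+1)$.
For each input pattern $p$, create the signal $\langle\{p\}\rangle$ and $c^2$ listeners of its groups.
Then create a $c$-array $Y_p$ whose agents have these listeners as their watch sets, one each.
Let $y_p$ be the number of agents in $Y_p$ with value $1$.
By Claim~\ref{cl:read}, we have $y_z=c^2=4Dc(m+1)$, and $y_p=0$ unless $p$ is near.

\emph{Measuring the arrays.}
For $k\in[m+1]$, let $L_{p,k}$ be the signal that Claim~\ref{cl:read} provides for the array $Y_p$ and the set of patterns with at least $4Dck$ ones.
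Give this signal \emph{weight} $2^{k-1}$.
It has value $1$ if $y_p\ge4Dck$, and value $0$ if $y_p\le4Dc(k-1)$.
Define
\[
w_p=2^{\lfloor y_p/(4Dc)\rfloor}-1,
\qquad
\overline w_p=\begin{cases}2w_p+1&\text{if $p$ is near,}\\0&\text{otherwise.}\end{cases}
\]
For each $p$, the signals $L_{p,k}$ with value $1$ have total weight at least $w_p$, and those that do not have value $0$ have total weight at most $\overline w_p$.
In particular, $w_p\le\overline w_p$.

Let $Z=\sum_p w_p$.
Since $Z\ge w_z\ge2^m$, we have $\sum_p\overline w_p\le2Z+2^m\le3Z$.
For an input agent $i$, let $E_i=\sum_{p:\,p_i\ne z_i}\overline w_p$.
Only near patterns contribute, so
\[
\sum_i E_i\le4Db\sum_p\overline w_p\le12DbZ.
\]
Hence, $E_i<Z/2$ for all but at most $24Db$ input agents.
For each agent with $E_i<Z/2$, the signals $L_{p,k}$ with $p_i=z_i$ that have value $1$ weigh at least $Z-E_i>Z/2$ in total.
The signals with $p_i\ne z_i$ that do not have value $0$ weigh less than $Z/2$.

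\emph{Counting the votes.}
Given signals $\sigma_1,\dots,\sigma_\ell$ with positive integer weights $\omega_1,\dots,\omega_\ell$, define signals $S(j,\theta)$ for $0\le j\le\ell$ and integers $\theta\le2^{2m+1}$ as follows.
Use the constant $1$ if $\theta\le0$, the constant $0$ if $j=0<\theta$, and otherwise set
\[
S(j,\theta)=S(j-1,\theta)\vee\bigl(\sigma_j\wedge S(j-1,\theta-\omega_j)\bigr).
\]
By induction, $S(\ell,\theta)$ has value $1$ if the signals with value $1$ weigh at least $\theta$.
Likewise, it has value $0$ if the signals that do not have value $0$ weigh less than $\theta$.

For an input agent $i$ and $t\in\{0,1\}$, let $S_i^t(\theta)$ be this signal for the family of all $L_{p,k}$ with $p_i=t$.
Let $O_i$ be a listener of the groups of
\[
o_i=\bigvee_{\theta=1}^{2^{2m+1}}\bigl(S_i^1(\theta)\wedge\neg S_i^0(\theta)\bigr).
\]
Suppose that $E_i<Z/2$, and note that $Z\le2^{2m+1}$.
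If $z_i=1$, the term with $\theta=\lceil Z/2\rceil$ has value $1$.
If $z_i=0$, every term has value $0$, because $S_i^1(\theta)$ has value $0$ for $\theta\ge Z/2$ and $S_i^0(\theta)$ has value $1$ for $\theta<Z/2$.
Thus, $o_i$ has value $z_i$, and $i$ is detected.

The construction uses $2^{O(m+c^2)}=2^{O(D^{10})}$ agents.
\end{proof}

\section{Unbounded Instability}\label{sec:lower}

We now prove our main result.
Together with Proposition~\ref{prop:easy}, it shows that a constant factor can be guaranteed in all friendly instances if and only if $\inf_k f(k)>0$.

\begin{theorem}\label{thm:main}
Let $f$ be any distance factor function that tends to zero, and let $\alpha\ge1$.
There exist a set of agents with binary utilities and integers $\Delta\ge3$ and $g$ such that these agents have no $\alpha$-jump stable assignment on any connected $\Delta$-regular graph of girth greater than $g$.
\end{theorem}

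The idea is to feed the reports of decoders back to their inputs, so that an agent whose value is reported correctly is forced to take the opposite value.
The obstacle is that an assignment need not respect (R1) and (R0).
It may surround an anchor so that nobody can jump next to her, place different anchors side by side, or let agents gather away from their anchor.
We therefore join many decoders along a graph of large girth.
The topology graph looks like a tree around the agents, so it can be cut into small cells, and a small cell contains only a sparse part of our network.
This will show that all three ways of evading the rules are rare.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\alpha$ is an integer.
We treat two versions of the instance at once.
The \emph{binary version} proves the theorem, while the \emph{weighted version} has fewer friends per agent and is used in Theorem~\ref{thm:rates}.

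\medskip\noindent\emph{Parameters.}
In the weighted version, let $r_0=0$.
In the binary version, let $r_0$ be the least positive integer with $\alpha f(r_0)<1$.
Choose, in this order, the least positive integers $\beta$, $r>r_0$, even $D$, and $\rho\ge r$ such that
\begin{equation}\label{eq:parameters}
\beta f(r_0+1)>7\alpha,\quad
\beta f(r-r_0)\le1,\quad
\tfrac D2f(r+1)>\alpha(\beta+6),\quad
Df(\rho)\le1.
\end{equation}
This is possible because $f$ is positive and tends to zero.
Let $b=100D^2$.

The network consists of \emph{units} of two kinds.
A \emph{decoder unit} is a copy of the non-input groups of the decoder from Lemma~\ref{lem:decoder}.
A \emph{row unit} consists of a group of $b$ agents, its \emph{row}, together with a group $J_i$ of $D$ agents for each agent $i$ of the row.
Let $M$ be the larger of the numbers of agents in the two kinds of unit, and note that $M\ge b>\beta$.
Set
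\begin{gather*}
h=b^2+1,\qquad \varepsilon=\frac1{20Mh},\qquad K=\frac{4Mh}{\varepsilon},\qquad \Delta=\frac{12MKh}{\varepsilon},\\
s=\Delta^{\rho+2},\qquad \kappa=\lceil\log_2s\rceil.
\end{gather*}

\medskip\noindent\emph{The network.}
Start with a complete bipartite graph between $b$ row units and $D$ decoder units, and take $K$ disjoint copies of it.
For each group in the original graph, add an \emph{anchor} vertex adjacent to the $K$ units that contain the copies of this group.
Let $\Gamma$ be a lift of the resulting graph with girth greater than $8\kappa$, as provided by Lemma~\ref{lem:lift}.
Each vertex of $\Gamma$ that maps to a unit represents a fresh copy of that unit, and each vertex that maps to an anchor represents a new agent, also called an anchor.
The following properties are inherited by the lift.
\begin{itemize}
\item Each decoder unit is adjacent to $b$ row units, and each row unit to $D$ decoder units.
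\item Each group has an anchor, which is adjacent to its unit.
Different groups of a unit have different anchors, and each anchor belongs to exactly $K$ groups.
\end{itemize}
Each decoder unit uses the $b$ adjacent rows as its input groups, and its agents have the watch sets of Lemma~\ref{lem:decoder}.
For each row agent $i$, let $T_i=J_i$.
The $D$ members of $J_i$ have as their watch sets the groups $O_i$ of the $D$ adjacent decoder units, one each.
The agents in the units now form a watch network.

\medskip\noindent\emph{The utilities.}
Anchors have no friends.
Every agent $i$ of the network has utility $1$ for each member of $T_i$.
In the weighted version, she also has utility $\beta$ for the anchor of her group.
In the binary version, we instead give each anchor $\beta$ new agents called \emph{escorts}, who have utility $1$ for that anchor, and $i$ has utility $1$ for each escort of her anchor.
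All other utilities are $0$.

Let $U$ be the number of units.
There are at most $MU/K$ anchors, so the total number of agents satisfies
\[
n\le MU+(\beta+1)MU/K\le2MU.
\]
Let $\Gamma_0$ be the subgraph of $\Gamma$ induced by the units.
Its maximum degree is $b$, so at most $h$ units lie within distance $2$ of any given unit in $\Gamma_0$.

Let $g=n\Delta^{\rho+1}$, let $G$ be a connected $\Delta$-regular graph of girth greater than $g$, and suppose for contradiction that an $\alpha$-jump stable assignment exists.
We fix one and identify each agent with her node.
Give an agent $i$ of the network value $x_i=1$ if she is within distance $r$ of her anchor, and $x_i=0$ otherwise.

Given a partition of all $n$ agents into \emph{cells}, call an agent \emph{typical} if she is adjacent to an empty node and every agent within distance $\rho$ of her lies in her cell.

\begin{claim}\label{cl:cells}
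There is a partition into cells of at most $s$ agents each for which all but at most $3n/\Delta$ agents are typical.
\end{claim}

\begin{claimproof}
A ball of radius $\rho$ has at most $\Delta^{\rho+1}$ nodes.
Hence, at most $g$ nodes are within distance $\rho$ of an agent, and they induce a forest $F$.
In particular, the occupied nodes span fewer than $n$ edges, so at most $2n/\Delta$ agents have no empty neighbor.

Root each tree of $F$.
As long as possible, choose a lowest node whose remaining subtree contains at least $s$ agents, mark this node, and set its subtree aside.
At most $n/s$ nodes get marked, and each component of $F$ without the marked nodes contains fewer than $s$ agents.
Let the agents of each component form a cell, and put each agent on a marked node in a cell of her own.

If an agent is farther than $\rho$ from every marked node, then every path of length at most $\rho$ from her lies in $F$ and avoids the marked nodes.
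All agents within distance $\rho$ of her are then in her cell.
At most $(n/s)\Delta^{\rho+1}=n/\Delta$ agents are within distance $\rho$ of a marked node.
\end{claimproof}

Fix such a partition.
A group is \emph{relevant} to a unit if it belongs to the unit or is watched by one of its agents, and in this case we call its anchor relevant as well.
Relevant groups lie in the unit itself or in adjacent units.
Their anchors are distinct, because $\Gamma$ has no cycle of length at most $4$.
A unit is \emph{clean} if its agents and its relevant anchors are all typical and its relevant anchors lie in pairwise different cells.
Since $r\le\rho$, we have the following property:
\begin{quote}
$(\ast)$\quad If a group is relevant to a clean unit, then its members with value $1$ lie in the cell of its anchor.
\end{quote}

\begin{claim}\label{cl:clean}
At most $\varepsilon U$ units are not clean.
\end{claim}

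\begin{claimproof}
An agent of the network belongs to one unit, and an anchor is relevant to at most $K(b+1)\le Kh$ units.
The agents who are not typical therefore affect at most $3nKh/\Delta\le\varepsilon U/2$ units.

Let $\mathcal C$ be the set of units with two relevant anchors in a common cell.
Greedily choose $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\ge|\mathcal C|/h$ whose members are at pairwise distance greater than $2$ in $\Gamma_0$.
Define a multigraph on the anchors by adding, for each unit in $\mathcal C'$, one edge between two of its relevant anchors that share a cell.
This edge corresponds to a path of length at most $4$ in $\Gamma$ whose inner vertices lie in the closed neighborhood of the unit in $\Gamma_0$.
These neighborhoods are pairwise disjoint.
Thus, a cycle of length $\ell\ge2$ in the multigraph gives a cycle of length at most $4\ell$ in $\Gamma$.
The multigraph is therefore simple and has girth greater than $2\kappa$.

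Each of its components lies in one cell and so has at most $s\le2^\kappa$ vertices.
By Lemma~\ref{lem:moore}, $|\mathcal C'|$ is at most twice the number of anchors.
It follows that $|\mathcal C|\le2hMU/K=\varepsilon U/2$.
\end{claimproof}

The next claim is the only step that uses stability.

\begin{claim}\label{cl:local}
Let $i$ be an agent of a clean unit whose cell contains at most five members of $T_i$.
Then $x_i=1$, and fewer than $D/2$ members of $T_i$ have value $1$.
\end{claim}

\begin{claimproof}
Let $a$ be the anchor of $i$, and let $v$ be an empty neighbor of $a$.
In the binary version, every escort of $a$ could obtain utility $1$ at $v$.
Since $\alpha f(r_0)<1$, she is within distance $r_0$ of $a$.
Hence, in both versions, the friends of $i$ outside $T_i$ are within distance $r_0$ of $a$, and her utilities for them sum to $\beta$.
By \eqref{eq:parameters}, a jump to $v$ gives her at least $\beta f(r_0+1)>7\alpha$.

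Since $i$ is typical, the members of $T_i$ currently give her at most $5+Df(\rho)\le6$.
If $x_i=0$, her other friends give her at most $\beta f(r-r_0)\le1$, so the jump to $v$ contradicts stability.
Thus, $x_i=1$.

Her current utility is at most $\beta+6$.
Suppose that at least $D/2$ members of $T_i$ have value $1$.
Their anchor is typical, and a jump to an empty neighbor of that anchor gives $i$ at least $\frac D2f(r+1)>\alpha(\beta+6)$.
This again contradicts stability.
\end{claimproof}

We say that a group \emph{crowds} a cell if at least six of its members with value $0$ lie in that cell.
A unit crowds a cell if one of its groups does.

\begin{claim}\label{cl:comply}
An agent of a clean unit complies unless she watches a group that crowds some cell.
\end{claim}

\begin{claimproof}
Let $i$ be an agent of a clean unit who does not watch such a group.
If her cell contains at most five members of $T_i$, she complies by Claim~\ref{cl:local}.
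Otherwise, some member of $T_i$ in her cell has value $1$, so (R1) holds vacuously.
By $(\ast)$, her cell contains the anchor of the watched group.
It therefore does not contain her own anchor, and $(\ast)$ gives $x_i=0$.
Hence, (R0) holds too.
\end{claimproof}

Call a unit \emph{bad} if it is not clean or crowds some cell.

\begin{claim}\label{cl:bad}
At most $U/(4h)$ units are bad.
\end{claim}

\begin{claimproof}
Suppose that a group $A$ of a clean unit crowds a cell $P$, and take six of its members with value $0$ in $P$.
By Claim~\ref{cl:local}, each of them has at least six members of her watch set in $P$.
They watch six different groups, at most one of which has its anchor in $P$.
By $(\ast)$, the members of the other groups who lie in $P$ have value $0$.
Thus, at least five groups watched by members of $A$ crowd $P$.

It follows that a clean unit that crowds $P$ has at least five neighbors in $\Gamma_0$ that crowd $P$.
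For a decoder unit, take $A$ to be its first group in the acyclic order that crowds $P$.
The five groups must then be input rows.
For a row unit, if the row crowds $P$, then so does some $J_i$ by the previous paragraph.
We may therefore take $A=J_i$, and the five groups lie in five different decoder units.

Now fix $P$, and suppose that it is crowded by $t$ clean units and $t'$ other units.
Each of them has an agent in $P$, so $t+t'\le s$.
By Lemma~\ref{lem:moore}, they span at most $2(t+t')$ edges of $\Gamma_0$.
Summing degrees gives $5t\le4(t+t')$, that is, $t\le4t'$.

A unit crowds at most $M$ cells.
Summing over all cells and using Claim~\ref{cl:clean}, we find that at most $4M\varepsilon U$ clean units crowd a cell.
The number of bad units is thus at most $5M\varepsilon U=U/(4h)$.
\end{claimproof}

Let $R$ and $C$ be the numbers of row units and decoder units.
Counting the edges of $\Gamma_0$ gives $bC=DR$, so $U\le2R$.
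By Claim~\ref{cl:bad}, at most $U/4\le R/2$ units are within distance $2$ of a bad unit in $\Gamma_0$.
Consider one of the at least $R/2$ row units that are not.
By Claim~\ref{cl:comply}, all agents in this unit and in its $D$ adjacent decoder units comply.

Let $i$ be an agent of its row, and suppose that all $D$ of these decoders detect $i$.
Then every member of $J_i$ watches agents who all have value $1-x_i$, so every member of $J_i$ has value $x_i$.
As $i$ complies and $T_i=J_i$, her value is $1-x_i$, which is absurd.
Hence, at least one of these decoders fails to detect $i$.

We have found at least $bR/2$ pairs consisting of a decoder unit whose agents all comply and an input agent whom it does not detect.
However, Lemma~\ref{lem:decoder} allows at most
\[
24Db\cdot C=24D^2R=\tfrac{24}{100}\,bR
\]
such pairs.
This contradiction completes the proof.
\end{proof}

Keeping track of the parameters, we obtain lower bounds that are polynomially related to the upper bounds of Section~\ref{sec:upper}.
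The \emph{best guaranteed factor} of a class of instances is the infimum of all $\alpha$ such that every instance in the class has an $\alpha$-jump stable assignment.

\begin{theorem}\label{thm:rates}
For the reciprocal distance factor function, the following statements hold.
\begin{enumerate}
\item Consider the friendly instances with at most $d$ friends per agent, any number $n$ of agents, and at least $n^2$ nodes.
Their best guaranteed factor is $\Omega(d^{1/3})$ and at most $6d$.
For binary utilities, it is still $\Omega(d^{1/5})$.
\item Consider the friendly instances with at most $n$ agents on regular graphs of degree at least $3$ and girth greater than $n$.
Their best guaranteed factor is $\Omega((\log n)^{1/63})$ and at most $2\lceil\log_2n\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Proposition~\ref{prop:easy}.
For the lower bounds, we use the instances from the proof of Theorem~\ref{thm:main}.
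The girth of their topology graph may be chosen as large as we like, so the conditions on the girth and the number of nodes can be met.

In the weighted version, \eqref{eq:parameters} gives $\beta=r=7\alpha+1$ and $D=\rho=O(\alpha^3)$, and each agent has at most $D+1$ friends.
In the binary version, we have $r_0=\alpha+1$, both $\beta$ and $r$ are $O(\alpha^2)$, and each agent has at most $D+\beta=O(\alpha^5)$ friends.
This proves the first statement.

For the second, take the weighted version.
By Lemma~\ref{lem:decoder}, $\log M=O(D^{10})$.
The numbers $K$ and $\Delta$, as well as the size of the graph that we lift, are at most $M^{O(1)}$.
Hence, $\kappa=O(\rho\log M)$, and Lemma~\ref{lem:lift} gives $U\le M^{O(\kappa)}$.
The logarithm of the number of agents is therefore $O(\rho\log^2M)=O(D^{21})=O(\alpha^{63})$.
\end{proof}

\section{Discussion}

We have shown that connectivity and non-negative utilities guarantee jump stability up to a constant factor only when the distance factor function is bounded away from zero.
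On graphs with at least $n^2$ nodes, bounding the number of friends restores a constant factor for every distance factor function.
For the reciprocal function, this constant has to grow polynomially with the number of friends.

Our quantitative bounds do not match, and it would be interesting to find the correct exponent of $d$ between $1/3$ and $1$.
We also do not know whether Theorem~\ref{thm:upper} remains true, up to a constant, without the assumption of $n^2$ nodes.
The difficulty is that agents placed early may split the empty nodes into pieces that are too small for a later cycle.
Finally, our counterexamples use a degree that grows with $\alpha$, so that few agents can be shielded from empty nodes.
Whether a constant factor is attainable for arbitrary non-negative utilities on paths, grids, or all connected graphs of a fixed maximum degree remains open.

\end{document}
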